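# Symmetry Groups That Keep Approximate Filters Consistent at All Times, for Strongly Mixing Navigation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle with only relative sensors cannot observe its global frame. The accepted cure for the resulting inconsistency of filters is to preserve this symmetry, but the guarantees behind this rule concern linearized models. We determine what the rule achieves for the true posterior, with no linearization and no small-noise limit. We consider systems invariant under a free action of a connected Lie group $G$, with strongly mixing reduced dynamics and nondegenerate frame noise with bounded third moments. The filters reproduce each Bayes step up to a relative error $\delta$. After $n$ steps the total variation error may be of order $\delta n$, and it is $O(\delta\sqrt n)$ if the symmetry is preserved. Our main theorem states that it is $O(\delta)$ uniformly in time, for all such systems and all symmetric filters, if and only if $G$ has polynomial growth and no nonzero continuous homomorphism to $\mathbb R$. The groups $SE(2)$ and $SE(3)$ pass this test. Those of gravity-aided and monocular navigation fail it, and in the gravity-aided case the failure is an altitude offset. The assumptions cover odometry with robust likelihoods. They cover neither persistent maps nor the EKF itself.

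## 1 Introduction

Filters for navigation without absolute measurements tend to acquire information about a global frame that no sensor observes [2, 3]. Brossard, Barrau and Bonnabel [1] gave a general remedy for the Extended Kalman Filter (EKF). When unobservability comes from a group $G$, and the state error is compatible with the action of $G$, the linearized model keeps the correct unobservable directions. Later work made this design systematic and found necessary and sufficient conditions for it [4, 5, 6].

These theorems describe the model used by the filter. A user wants to know whether the reported confidence regions contain the true state with the reported probability, however long the vehicle runs. Nonlinear filtering theory has time-uniform error bounds of this kind [7–12], but they rely on a mixing or recurrent signal, a contracting recursion, or observations that confine the state. None of these is available for a frame drifting on a noncompact group. Indeed, no such bound can hold there for general approximations (Proposition 1).

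In this paper we show that symmetry can replace these missing properties, and we find the groups for which it does. We assume that the state modulo $G$ is strongly mixing, and that the frame increments are nondegenerate with bounded third moments. Then all symmetric filters with relative error $\delta$ per step stay within $O(\delta)$ of the posterior forever, on all such systems, exactly when **$G$ has polynomial growth and no nonzero continuous homomorphism to $\mathbb R$**. We call such groups *balanced*.

| Filter | Group | Worst-case time to an error of order one |
|---|---|---|
| arbitrary | noncompact | of order $\delta^{-1}$ |
| symmetric | with a nonzero homomorphism to $\mathbb R$ | of order $\delta^{-2}$ |
| symmetric | balanced | never |

On a balanced group, the error made at step $k$ acts as a second difference. The past smooths one factor, at rate $k^{-1/2}$ on average, and the future smooths the other, at rate $(n-k)^{-1/2}$. The sum of $(k(n-k))^{-1/2}$ over $k$ is bounded.

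The proof borrows several ideas. The link between centered measures and second-order differences appears in the work of Mathieu [13] and Dungey [14]. Heat kernel estimates for centered walks are due to Alexopoulos [15] and, for time-dependent steps, to Dungey [14]. We use Nash's entropy and moment argument [16], the control of gradients by entropy increments [17, 18], Widman's hole filling [19], and a comparison of divergences in the manner of [20]. Homomorphisms to $\mathbb R$ also obstruct the different property of noise sensitivity [21]. We know of no earlier time-uniform Lipschitz bound, or classification of groups, like those below.

### 1.1 Specific Application to Navigation

The two examples of [1] fall on opposite sides of the criterion. The group $SE(3)$ is balanced. For odometry with robust likelihoods, bounded motions and equicontinuous log-likelihoods, this gives a filter of fixed cost per step that is accurate at all times. The group $SE(2)\times\mathbb R$ of gravity-aided navigation is not balanced. Under our assumptions, a symmetric filter still reports a distribution of the right shape, but it may place it at the wrong altitude.

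### 1.2 Paper's Organization

Section 2 contains the general theory and Section 3 applies it to navigation. The appendices prove the estimate on convolution products on which the main theorem rests.

## 2 General Theory

Consider a system $x_n=f(x_{n-1},u_n,w_n)$, $y_n=h(x_n,v_n)$, with independent noises that need not be Gaussian. It is totally invariant in the sense of [1]: a connected Lie group $G$ acts on the state space, $f$ is equivariant and $h$ is invariant. We suppose that the state space is $G\times S$, with $S$ standard Borel, and that $a\in G$ acts by $(g,s)\mapsto(ag,s)$. Every smooth, free and proper action takes this form after a measurable change of coordinates. We call $g$ the *frame* and $s$ the *reduced state*.

Fix the inputs and observations. The posterior $\pi_n$ obeys Bayes' recursion
$$\pi_n\propto\pi_{n-1}K_n,\qquad K_n(x,dx')=\mathbb P(x_n\in dx'\mid x_{n-1}=x)\,p(y_n\mid x').$$
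We also allow an invariant likelihood that depends on both $x$ and $x'$. Invariance makes $K_n$ equivariant: $K_n(ax,aA)=K_n(x,A)$. So $K_n$ is described by a kernel $Q_n(s;dc,ds')$, which moves $(g,s)$ to $(gc,s')$.

**Definition 1.** Let $0<\delta\le1$. A *$\delta$-accurate filter* is a sequence $\hat\pi_0=\pi_0$, $\hat\pi_n\propto\hat\pi_{n-1}\hat K_n$, where
$$e^{-\delta}K_n\le\hat K_n\le e^{\delta}K_n .$$
It is *symmetric* if every $\hat K_n$ is equivariant, and thus described by a kernel $\hat Q_n$.

The kernel $\hat K_n$ is the model used by the filter. It may contain numerical and modeling errors, and it may depend on the data and on the current estimate. Equivariance of $\hat K_n$ is the nonlinear counterpart of the property obtained in [1, Theorem 1].

We measure errors by $\|\hat\pi-\pi\|=\sup_A|\hat\pi(A)-\pi(A)|$. This bounds the difference between the reported and the true conditional probability of every confidence region. It is our meaning of consistency.

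**Notation.** Fix a compact symmetric neighborhood $U$ of the identity $\mathrm{Id}$. Let $m$ be the normalized left Haar measure on $U$, and let
$$|g|=\min\{k\ge1:g\in U^k\}.$$
Different choices of $U$ give comparable lengths. Juxtaposition of measures on $G$ denotes convolution, and $[g]$ is the Dirac mass at $g$. A *character* is a continuous homomorphism $G\to\mathbb R$. A probability measure is *centered* if every character has mean zero under it. Unless stated otherwise, constants $C$ depend only on $G$, $U$ and the number $\varepsilon$ of Assumptions 1 and 2 below.

The group has *polynomial growth* if the Haar measure of $U^r$ is bounded by a polynomial in $r$. We use the theorem of Guivarc'h and Jenkins [22, 23]: this holds if and only if every $\mathrm{ad}_X$ has purely imaginary spectrum. In that case $G$ is unimodular, and the measure of $U^r$ lies between $r^D/C$ and $Cr^D$ for an integer $D\ge0$.

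### 2.1 Consistency Issues of Non-Symmetric Filters

**Proposition 1.** *Every $\delta$-accurate filter satisfies $\|\hat\pi_n-\pi_n\|\le\delta n/2$. Suppose now that $G$ is noncompact, $S$ is a point and $Q_k=m$ for all $k$.*

*(a) For each $n$, some prior and some $\delta$-accurate filter give $\|\hat\pi_n-\pi_n\|=\frac12\tanh(\delta n)$.*

*(b) If $G$ has polynomial growth and $g_0=\mathrm{Id}$, some $\delta$-accurate filter gives $\|\hat\pi_n-\pi_n\|\to1$.*

*Proof.* Let $\mathbb P^0$ be the posterior law of the path, and let $\Phi=\sum_{k\le n}\log(d\hat K_k/dK_k)$. Put $\mathbb P^t\propto e^{t\Phi}\mathbb P^0$, so that $\hat\pi_n$ is the last marginal of $\mathbb P^1$. Then
$$\Big|\frac{d}{dt}\mathbb P^t(A)\Big|=|\mathrm{Cov}_t(1_A,\Phi)|\le\tfrac12\sqrt{\mathrm{Var}_t\Phi}.\tag{1}$$
The first claim follows from $|\Phi|\le\delta n$.

(a) Take the prior $\frac12([\mathrm{Id}]+[b])$ with $|b|>2n$. Multiply each kernel by $e^\delta$ on $\{|g'|\le n\}$ and by $e^{-\delta}$ elsewhere. The two components stay disjoint and acquire weights proportional to $e^{\pm\delta n}$.

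(b) Multiply each kernel by $e^{\delta(|g|-|g'|)}$, so that $\hat\pi_n\propto e^{-\delta|g|}\pi_n$. Let $k\in\{n+1,n+2\}$ be even. The density of $m^k$ at $\mathrm{Id}$ is $\|m^{k/2}\|_2^2\ge k^{-D}/C$, and it is at most $C\pi_n(|g|\le2)$. Hence
$$\hat\pi_n(|g|>n^{1/4})\le Cn^De^{-\delta n^{1/4}}\to0.$$
On the other hand $\|m^n\|_2^2\le Cn^{-D/2}$, by (9) in Appendix B, and $D\ge1$. So $\pi_n(|g|\le n^{1/4})\to0$ by Cauchy–Schwarz. ∎

The filter in (b) is overconfident. It behaves as if it had received an absolute position fix.

### 2.2 Filters That Preserve the Symmetry

Multiplying $Q_n$ by a constant does not change the posterior. We assume the usual strong mixing condition [7, 8], with the upper bound imposed on the reduced state only.

**Assumption 1.** There are $\varepsilon\in(0,1)$ and probability measures $\Lambda_n$ on $G\times S$ such that, after rescaling $Q_n$, for all $n$ and $s$,
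$$Q_n(s;\cdot)\ge\varepsilon\Lambda_n,\qquad Q_n(s;G\times\cdot)\le\Lambda_n(G\times\cdot).$$

**Lemma 1.** *Under Assumption 1, fix $n$ and a symmetric $\delta$-accurate filter. The path laws proportional to $\pi_0Q_1\cdots Q_n$ and $\pi_0\hat Q_1\cdots\hat Q_n$ are Markov. Their initial laws agree within a factor $e^{C\delta}$. For some $\kappa=\kappa(\varepsilon)\in(0,\frac12]$, their transitions $P_k(s;dc,ds')$ and $\hat P_k(s;dc,ds')$ both lie between $\kappa\Lambda_k$ and $CQ_k$, and*
$$e^{-C\delta}P_k\le\hat P_k\le e^{C\delta}P_k .$$

*Proof.* Define functions on $S$ by $h_n=1$ and $h_{k-1}=Q_kh_k$, and define $\hat h_k$ likewise. The initial law is proportional to $h_0\pi_0$, and
$$P_k(s;dc,ds')=Q_k(s;dc,ds')\,h_k(s')/h_{k-1}(s).$$
Assumption 1 gives $\varepsilon\Lambda_k(h_k)\le h_{k-1}\le\Lambda_k(h_k)$. Thus $\sup h_k\le\varepsilon^{-1}\inf h_k$ and $\varepsilon^2\Lambda_k\le P_k\le\varepsilon^{-2}Q_k$. Similarly $\sup\hat h_k\le e^2\varepsilon^{-1}\inf\hat h_k$.

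Let $r_k=\hat h_k/h_k$ and $\theta_k=\sup r_k/\inf r_k-1$, so that $\theta_k\le C$. The function $r_{k-1}$ is within a factor $e^\delta$ of $P_kr_k$. The kernel $P_k$ contracts oscillations by $1-\varepsilon^2$ and does not decrease infima. Therefore
$$\theta_{k-1}\le(1-\varepsilon^2)\theta_k+C\delta .$$
As $\theta_n=0$, we get $\theta_k\le C\delta$. The claims follow from $d\hat P_k/dP_k=(d\hat Q_k/dQ_k)\,r_k(s')/r_{k-1}(s)$ and $\hat h_0=r_0h_0$. ∎

**Proposition 2.** *Under Assumption 1, every symmetric $\delta$-accurate filter satisfies $\|\hat\pi_n-\pi_n\|\le C\delta\sqrt n$.*

*Proof.* The $k$-th term of $\Phi$ is now a function of $(s_{k-1},c_k,s_k)$, bounded by $\delta$. Lemma 1 applies to each $\mathbb P^t$, $0\le t\le1$. So the $j$-th and $k$-th terms have covariance at most $C\delta^2(1-\kappa)^{|j-k|}$. Thus $\mathrm{Var}_t\Phi\le C\delta^2n$, and (1) concludes. ∎

### 2.3 Balanced Groups and Main Consistency Result

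**Assumption 2.** For all $n$ and $s$, $\int|c|^3Q_n(s;dc,S)\le1/\varepsilon$. Moreover $\Lambda_n(\cdot\times S)\ge\varepsilon\,[a_n]m$ for some $a_n\in G$.

Both assumptions may be checked on blocks of a fixed number of steps, each block being counted as one step.

**Definition 2.** The group $G$ is *balanced* if it has polynomial growth and no nonzero character.

**Theorem 1.** *Let $G$ be a connected Lie group.*

*(a) If $G$ is balanced, then under Assumptions 1 and 2 every symmetric $\delta$-accurate filter satisfies*
$$\sup_{n\ge0}\|\hat\pi_n-\pi_n\|\le C\delta,$$
*where $C$ depends only on $G$, $U$ and $\varepsilon$.*

*(b) Let $\chi$ be a nonzero character. Take any system satisfying Assumptions 1 and 2, with $g_0=\mathrm{Id}$ and $|\chi(c)|\le B$ for all increments. For every $\delta$, some symmetric $\delta$-accurate filter satisfies*
$$\|\hat\pi_n-\pi_n\|\ge1-e^{-\delta^2(n-1)/C},$$
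*where $C$ also depends on $\chi$ and $B$.*

*(c) If $G$ does not have polynomial growth, there is a system satisfying Assumptions 1 and 2, for suitable $U$ and $\varepsilon$, on which for every $\delta$ some symmetric $\delta$-accurate filter satisfies $\|\hat\pi_n-\pi_n\|\to1$.*

The system $Q_n=m$ meets the conditions in (b). So the conclusion of (a) holds for all systems satisfying the assumptions if and only if $G$ is balanced.

The proof uses two lemmas. The first applies Nummelin's splitting [24] to both chains with the same coins. We begin by shrinking $U$ and $\varepsilon$ so that
$$\Lambda_n(\cdot\times S)\ge\varepsilon\,[a_n]mm.\tag{2}$$
Any new neighborhood whose square lies in the old one will do, since $mm$ has a bounded density. The moment bound also gives $|a_n|\le C$.

**Lemma 2.** *Under Assumptions 1 and 2, the two chains of Lemma 1 can be generated from the same $\lfloor n/2\rfloor$ independent coins, with a success probability $\eta\in(0,\frac12]$ depending only on $\varepsilon$. Let $t_0<\dots<t_N$ be the successes, and let $\ell_i=t_i-t_{i-1}$. Given the coins,*
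$$g_n=\xi_0\,u_0\,\xi_1\,u_1\cdots\xi_N\,u_N\,\xi_{N+1},$$
*where the $u_i$ have law $m$, and $\xi_0,\dots,\xi_N$, $(\xi_{N+1},s_n)$, $u_0,\dots,u_N$ are independent. For $1\le i\le N$, the laws $\mu_i,\hat\mu_i$ of $\xi_i$ in the two chains depend on the coins only through $(t_{i-1},t_i)$, have $m$ as a right factor, and satisfy*
$$\int|c|^3d(\mu_i+\hat\mu_i)\le C\ell_i^3,\qquad\int|c|^3d|\mu_i-\hat\mu_i|\le C\delta\ell_i^4.\tag{3}$$
*The two laws of $\xi_0$ differ by at most $C\delta$ on average over the coins, as do those of $(\xi_{N+1},s_n)$. The event of no success contributes at most $C\delta$ to $\|\hat\pi_n-\pi_n\|$.*

*Proof.* Group the steps in pairs $(2j-1,2j)$. By Lemma 1 and (2), in both chains the law of $(c_{2j-1},(c_{2j},s_{2j}))$ given $s_{2j-2}$ dominates
$$\eta\,([a_{2j-1}]mm)\otimes\Lambda_{2j},\qquad\eta=\kappa^2\varepsilon.$$
If coin $j$ succeeds, draw from this product measure. Otherwise use the residual kernel of the chain in question.

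At a success $c_{2j-1}=a_{2j-1}u'u$, where $u'$ and $u$ have law $m$, and the chain restarts independently of its past. Attach $a_{2j-1}u'$ to the preceding block and isolate $u$. This gives the factorization.

The residual kernels have bounded third moments. Their difference has mass and third moment at most $C\delta$, uniformly in the starting point. A block has at most $2\ell_i$ increments, and $(\sum|c_k|)^3\le C\ell_i^2\sum|c_k|^3$. This gives the first bound in (3). Changing the residual kernels one at a time gives the second.

In the same way, the laws of each end factor differ by at most $C\delta$ times one plus its number of steps, and this number has bounded mean. The event of no success contributes at most $C\delta(n+1)(1-\eta)^{\lfloor n/2\rfloor}$. ∎

The second lemma is the main estimate. It is proved in the appendices.

**Lemma 3.** *Let $G$ have polynomial growth, and take coins as in Lemma 2. Let $\mu_i,\hat\mu_i$ be centered probability measures that depend on the coins only through $(t_{i-1},t_i)$. Suppose they satisfy (3), possibly with $\ell_i^7$ in place of $\ell_i^4$. Then*
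$$\mathbb E\,\big\|m\mu_1m\cdots\mu_Nm-m\hat\mu_1m\cdots\hat\mu_Nm\big\|\le C\delta,$$
*the norm being counted as zero when there is no success.*

*Proof of Theorem 1.* (a) On a balanced group every probability measure is centered. Given the coins, the distance between the two laws of $(g_n,s_n)$ is at most the sum of the distances for the two end factors and for the middle product. Average over the coins and apply Lemmas 2 and 3.

(b) For $0\le t\le t_*=\delta/B$, the kernels $e^{t\chi(c)}Q_k$ define a symmetric $\delta$-accurate filter $\pi_n^t\propto e^{t\chi(g)}\pi_n$. Put $\psi(t)=\log\int e^{t\chi(g)}d\pi_n$. Then $\psi''(t)$ is the variance of $\chi(g_n)$ under $\pi^t_n$. Conditioning on the coins of Lemma 2 gives
$$\psi''(t)\ge\eta\lfloor n/2\rfloor\,\mathrm{Var}_m\chi\ge(n-1)/C.$$
Therefore, with $\hat\pi_n=\pi_n^{t_*}$,
$$1-\|\hat\pi_n-\pi_n\|\le\int\sqrt{d\pi_n\,d\hat\pi_n}=e^{\psi(t_*/2)-\psi(t_*)/2}\le e^{-\delta^2(n-1)/C}.$$

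(c) By the Guivarc'h–Jenkins theorem, some $\mathrm{Ad}_a$ has an eigenvalue of modulus greater than one. Split the Lie algebra as $E_+\oplus E_-$, according to whether the eigenvalues have modulus greater than one or not. There are norms and numbers $\lambda>\lambda'>1$ such that $\mathrm{Ad}_a$ expands $E_+$ by at least $\lambda$ and $E_-$ by at most $\lambda'$. For $U$ small, every $\mathrm{Ad}_c$ with $c\in aU$ preserves the cone $\{\|v_-\|\le\|v_+\|\}$ and, on it, multiplies $\|v_+\|$ by at least $\lambda'$.

Let $c_1,c_2,\dots$ be independent with law $[a]m$. By Kingman's subadditive theorem, $|c_1\cdots c_k|/k$ tends almost surely to a constant $v$. The cone property and the bound $\log\|\mathrm{Ad}_g\|\le C|g|$ give $v>0$.

Take $S=\{0,1\}$, $g_0=\mathrm{Id}$ and uninformative observations. At each step $s'$ is a fair bit. The increment is $\mathrm{Id}$ if $s'=0$, and has law $[a]m$ if $s'=1$. Both assumptions hold with $\Lambda_n=Q_n$. Let $\hat Q_n=e^{\delta s'}Q_n$. Then $|g_n|/n$ tends in probability to $v/2$ under $\pi_n$, and to $ve^\delta/(1+e^\delta)$ under $\hat\pi_n$. ∎

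### 2.4 Consequences in Terms of Information

Proposition 2 of [1] excludes spurious information about the frame in the linearized model. On balanced groups, Theorem 1(a) excludes both a spurious gain and a spurious loss at the level of the full distribution. For the next class of groups the filter may be biased, but the size and shape of its distribution remain correct.

**Theorem 2.** *Let $G=G_0\times\mathbb R^r$ with $G_0$ balanced. Under Assumptions 1 and 2, consider a symmetric $\delta$-accurate filter. The marginals of $\hat\pi_n$ and $\pi_n$ on $G_0\times S$ differ by at most $C\delta$ for all $n$. Moreover there are $b_n\in\mathbb R^r$ such that*
$$\|\hat\pi_n-\tau_{b_n}\pi_n\|\le C(\delta+e^{-n/C}),$$
*where $\tau_b$ translates the $\mathbb R^r$ coordinate by $b$.*

*Proof.* Choose $U$ to be the product of a neighborhood in $G_0$ and a cube. The first claim is Theorem 1(a) for the kernels projected onto $G_0\times S$.

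Condition on the coins. Let $z_i,\hat z_i$ be the means of the $\mathbb R^r$ coordinate under $\mu_i,\hat\mu_i$. By (3), their norms are at most $C\ell_i$, and they differ by at most $C\delta\ell_i^4$. The measures $\mu_i[-z_i]$ and $\hat\mu_i[-\hat z_i]$ are centered. Writing $\hat\mu_i=\hat\mu_i'm$, their difference is
$$(\mu_i-\hat\mu_i)[-z_i]+\hat\mu_i'\big(m[-z_i]-m[-\hat z_i]\big).$$
Translating the uniform law on a cube is Lipschitz in total variation. So these measures satisfy (3) with $\ell_i^7$ in place of $\ell_i^4$.

Since $\mathbb R^r$ is central, Lemmas 2 and 3 show the following. On average over the coins, the conditional law of the approximate chain is within $C\delta$ of that of the true chain translated by $Y=\sum_i(\hat z_i-z_i)$.

It remains to replace $Y$ by $b_n=\mathbb EY$. Changing one coin creates or removes at most three gaps, whose lengths have exponential tails. The Efron–Stein inequality thus gives $\mathbb E\|Y-b_n\|^2\le C\delta^2n$.

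The factors $u_i$ contribute an independent central summand, the sum of $N+1$ uniform variables on the cube. Its coordinates are independent, with unimodal densities bounded by $C(N+1)^{-1/2}$. Replacing $Y$ by $b_n$ therefore costs at most $C\|Y-b_n\|(N+1)^{-1/2}$. The number $N+1$ of successes is binomial, so $\mathbb E[(N+1)^{-1};N\ge0]\le C/n$. By Cauchy–Schwarz the mean cost is at most $C\delta$. The event of no success adds at most $(1-\eta)^{\lfloor n/2\rfloor}$. ∎

## 3 Application to Navigation with Relative Sensors

For the general navigation state of [1], under the action of $SE(3)$, the frame is the pose of the vehicle. The reduced state consists of the other variables, expressed in the vehicle's axes. For the groups that arise in this way, the criterion decides each system separately.

**Corollary 1.** *Let $G$ be a closed connected group of similarities of $\mathbb R^d$. Take a system satisfying Assumptions 1 and 2, with bounded increments and $g_0=\mathrm{Id}$. Its symmetric $\delta$-accurate filters all have error $O(\delta)$ uniformly in time if and only if $G$ has no nonzero character.*

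*Proof.* The logarithm of the scale is a character. So a group with no nonzero character lies in $SE(d)$. That group has polynomial growth, and the spectral criterion passes to subalgebras. Apply Theorem 1(a) or 1(b). ∎

**Example 1 (Rigid motions).** For $d\ge2$, a character of $SE(d)$ vanishes on the compact group $SO(d)$. On translations it is a rotation-invariant linear form, hence zero. So $SE(2)$ and $SE(3)$ are balanced.

**Example 2 (Known vertical).** When gravity is sensed, as in [1, Example 2], the group is $SE(2)\times\mathbb R$ and altitude is a character. Under our assumptions, heading and horizontal position remain consistent at all times by Theorem 2. With bounded increments and a known initial frame, the altitude may become inconsistent after a number of steps of order $\delta^{-2}$. When the whole attitude is known, Theorem 2 applies with $G=\mathbb R^3$.

**Example 3 (Unknown scale).** For monocular vision the group is $Sim(3)$, and the logarithm of the scale is a character. Preserving the symmetry is then not enough.

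### 3.1 Odometry with Robust Likelihoods

Let $G=SE(d)$ with $d\in\{2,3\}$. Divide time into intervals of a fixed number of frames, so that each landmark is tracked during at most two consecutive intervals. Let $s_n$ list the relative motions in interval $n$, and let $c(s_n)$ be their product. Given the odometry, the $s_n$ are independent with laws $\nu_n$. Visibility and data association are taken as given.

Give each landmark a prior in the frame from which it is first seen. As in [25], process it when its track has ended. Integrating out the landmarks first seen in interval $n-1$ gives a likelihood $\Gamma_n(s_{n-1},s_n)$, and
$$Q_n(s;dc,ds')=\Gamma_n(s,s')\,\nu_n(ds')\,[c(s')](dc).$$

Suppose that the number of measurements per interval is bounded. Suppose also that each is a bounded function of the geometry, such as a bearing vector, plus independent noise with a Lipschitz log-density. Laplace, Huber and Student noises of any fixed scale qualify. Then $\sup\Gamma_n/\inf\Gamma_n$ is bounded independently of $n$ and of the data. Assumption 1 follows, with $\Lambda_n$ the law of $(c(s_n),s_n)$ under $\nu_n$.

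Assumption 2 holds if, uniformly in $n$, $c(s_n)$ has a bounded third moment and a density bounded below on a translate of $U$.

### 3.2 A Filter of Fixed Cost

Suppose in addition that $S$ is compact and the functions $\log\Gamma_n$ are equicontinuous. Choose cells $S_1,\dots,S_M$ such that every $\log\Gamma_n$ oscillates by at most $\delta$ on each $S_j\times S_k$. Let $\Gamma_n^{jk}$ be one of the values of $\Gamma_n$ there. The following scheme uses backward sampling, as in [26], on a deterministic grid.

**Algorithm 1.** Set $w^j=\pi_0(G\times S_j)$ and draw $g^j$ from the prior conditioned on cell $j$. At step $n$, for each cell $k$ with $\nu_n(S_k)>0$:

1. Set $w^k_{\rm new}\propto\nu_n(S_k)\sum_jw^j\Gamma_n^{jk}$.
2. Draw $j$ with probability proportional to $w^j\Gamma^{jk}_n$, and draw $s'$ from $\nu_n(\cdot\mid S_k)$.
3. Set $g^k_{\rm new}=g^jc(s')$.

Output $g^k_{\rm new}$, where $k$ is drawn from $w_{\rm new}$.

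**Corollary 2.** *Under the assumptions of Sections 3.1 and 3.2, $R$ independent runs of Algorithm 1 give, at every time, $R$ independent poses whose law is within $C\delta$ of the posterior of the pose. They use $O(RM^2)$ operations, likelihood evaluations and random draws per step, and store $O(RM)$ numbers.*

*Proof.* Replacing $\Gamma_n$ by its cell values defines a symmetric $\delta$-accurate filter $\hat\pi_n$. By induction, $w^k=\hat\pi_n(G\times S_k)$ does not depend on the random draws, and $g^k$ has the law of the frame under $\hat\pi_n$ given cell $k$. Theorem 1(a) concludes. ∎

## 4 Conclusion

For strongly mixing systems with nondegenerate frame noise and bounded third moments, preserving the symmetry always lengthens the guaranteed consistency horizon from $\delta^{-1}$ to $\delta^{-2}$. It makes the horizon infinite exactly on balanced groups, which include $SE(2)$ and $SE(3)$.

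The scope has limits. Persistent landmarks violate Assumption 1, and an EKF is generally not $\delta$-accurate in the sense of Definition 1. Our constants deteriorate as the noise becomes small, and the uniform bound improves on Proposition 2 only at long times, when the orientation has diffused. The grid in Algorithm 1 grows exponentially with the dimension of $S$, so Corollary 2 is an existence result.

## Appendix A: Second Differences on a Group

**Lemma 4.** *Let $F:G\to\mathbb R$ be measurable and bounded on $U$, with*
$$|F(ab)-F(a)-F(b)+F(\mathrm{Id})|\le K|a|^2|b|^2\quad\text{for all }a,b.$$
*If $\sigma$ is the difference of two centered probability measures with finite third moments, then*
$$\Big|\int F\,d\sigma\Big|\le CK\int|c|^3d|\sigma|.$$

*Proof.* Characters form a finite-dimensional space and $U$ generates $G$. So there are $e_1,\dots,e_r\in U$ for which $\chi\mapsto(\chi(e_i))_i$ is an isomorphism onto $\mathbb R^r$. Subtracting a constant and a character from $F$ changes neither the hypothesis nor the integral. We may thus assume $F(\mathrm{Id})=F(e_i)=0$. Writing $g$ as a product of $|g|$ elements of $U$ gives
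$$|F(g)|\le|g|\sup_U|F|+K|g|^3.\tag{4}$$
It suffices to prove $\sup_U|F|\le CK$.

If this fails, there are such functions $F_j$ with $\sup_U|F_j|=1$ and $K_j\to0$. By (4) and Tychonoff's theorem, a subnet converges pointwise. The limit is additive and bounded on $U$, hence a character. It vanishes at the $e_i$, so it is zero.

Take a neighborhood $V$ of $\mathrm{Id}$ with $V^2\subset U$. The hypothesis with $a=b\in V$ gives $|F_j|\le(1+K_j)/2$ on $V$. Cover $U$ by finitely many sets $b_iV$ with $b_i\in U$. Then
$$1\le\max_i|F_j(b_i)|+\tfrac12(1+K_j)+K_j .$$
The right side tends to $1/2$ along the subnet, a contradiction. ∎

## Appendix B: Decay of the Information About the Frame

From now on $G$ has polynomial growth of degree $D$. It is unimodular, so $m$ is symmetric and centered. We identify measures with their densities. The Hellinger distance $d(p,q)=\|\sqrt p-\sqrt q\|_2$ satisfies $\|p-q\|_1\le2d(p,q)$ and $d(p,q)^2\le\mathrm{KL}(p\,\|\,q)$.

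Let $N\ge1$, and let $\mu_1,\dots,\mu_N$ be centered with $w_i=\int|c|^3d\mu_i<\infty$. Set
$$p_0=m,\qquad p_i=p_{i-1}\mu_im,\qquad\alpha_i=\sup_g\frac{d(p_i[g],p_i)}{|g|}.$$
The quantity $\alpha_i^2$ plays the role of a Fisher information along the group. Put
$$W=\max_{1\le t\le N}\frac1t\sum_{i\le t}(w_i^2+w_{N+1-i}^2),\qquad L_i=1+\log\frac{N+1}{i+1},\qquad\omega_i=\Big(\frac{L_{N-i}}{L_i}\Big)^2 .$$
Reversing the sequence and inverting each $\mu_i$ preserves $W$ and the centering.

**Lemma 5.** $\displaystyle\sum_{i=0}^N\omega_i\alpha_i^2\le CW^{10}$.

*Proof.* We use the following elementary fact twice. For $q,b>0$ and nonnegative $x_j$,
$$x_0\le b^q\ \text{ and }\ x_j^{1+1/q}\le b(x_{j-1}-x_j)\quad\Longrightarrow\quad x_j\le C_qb^q(j+1)^{-q}.\tag{5}$$
Indeed, for large $C_q$ the proposed bound satisfies the reverse recursive inequality, and $x\mapsto x+x^{1+1/q}/b$ is increasing.

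*Step 1: gradients and increments.* Let $\rho$ be the Hellinger or the $L^2$ distance. Both are translation invariant. For a bounded density $p$, put $I=\int\rho(p[u],pm)\,m(du)$. We claim
$$\rho(pm[g],pm)\le C|g|I.\tag{6}$$
Choose a neighborhood $V$ of $\mathrm{Id}$ such that $m(U\cap v^{-1}U)\ge1/2$ for $v\in V$. Integrating
$$\rho(p[v],p)\le\rho(p[vu],pm)+\rho(p[u],pm)$$
over $u\in U\cap v^{-1}U$ gives $\rho(p[v],p)\le4I$. The function $g\mapsto\rho(p[g],p)$ is subadditive, and $U$ lies in a power of $V$. Hence $\rho(p[g],p)\le C|g|I$. It follows that $\rho(p,pm)\le CI$, and the triangle inequality gives (6).

Let $H_i=H(p_i)=-\int p_i\log p_i$ and $E_i=\|p_i\|_2^2$. These are finite, because $p_i$ is bounded and has a finite second moment. Convolution cannot decrease entropy or increase the $L^2$ norm. Also,
$$\int\mathrm{KL}(p[u]\,\|\,pm)\,m(du)=H(pm)-H(p),\qquad\int\|p[u]-pm\|_2^2\,m(du)=\|p\|_2^2-\|pm\|_2^2 .$$
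Applying (6) to $p=p_{i-1}\mu_i$ therefore gives, for $i\ge1$,
$$\alpha_i^2\le C(H_i-H_{i-1}),\tag{7}$$
$$\|p_i[g]-p_i\|_2^2\le C|g|^2(E_{i-1}-E_i).\tag{8}$$
In addition $\alpha_0^2\le2$.

*Step 2: lower bound on entropy.* Averaging $p_i[g]$ over the ball of radius $r\ge1$, as in [27], and using (8) gives
$$\sqrt{E_i}\le Cr^{-D/2}+Cr\sqrt{E_{i-1}-E_i}.$$
If $D\ge1$, take $r$ to be a large multiple of $E_i^{-1/D}$. Then $E_i^{1+2/D}\le C(E_{i-1}-E_i)$, and (5) yields
$$E_i\le C(i+1)^{-D/2}.\tag{9}$$
This is trivial if $D=0$. By Jensen's inequality $H_i\ge-\log E_i$. So, for a suitable constant $C_0$,
$$R_i:=H_i-\tfrac D2\log(i+1)+C_0\ge1 .$$

*Step 3: moments and upper bound on entropy.* Let $M_i^2=\int|x|^2p_i$ and $F(c)=\int|xc|^2p_{i-1}(x)\,dx$. The second difference of $F$ at $(a,b)$ equals
$$\int(|xb|^2-|x|^2)\,(p_{i-1}[a]-p_{i-1})(dx).$$
We have $\big||xb|^2-|x|^2\big|\le3|b|^2|x|$. By Cauchy–Schwarz,
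$$\int|x|\,\big|p_{i-1}[a]-p_{i-1}\big|\le\alpha_{i-1}|a|\,(2M_{i-1}+|a|).$$
So Lemma 4 applies with $K=9\alpha_{i-1}M_{i-1}$ and $\sigma=\mu_im-[\mathrm{Id}]$. It gives $M_i^2\le M_{i-1}^2+Cw_i\alpha_{i-1}M_{i-1}$, hence $M_i\le M_{i-1}+Cw_i\alpha_{i-1}$.

Summation by parts, with the definition of $W$, (7) and $R_i\ge1$, gives for $k\ge1$
$$\sum_{i=1}^k\frac{w_i^2}{\sqrt i}\le CW\sqrt k,\qquad\sum_{i=1}^k\sqrt i\,\alpha_{i-1}^2\le C\sqrt k\,R_k .$$
Thus $M_k^2\le CWkR_k$ by Cauchy–Schwarz. Comparing $p_k$ with the density proportional to $e^{-|x|/M_k}$ gives $H_k\le D\log M_k+C$. Hence $R_k\le\frac D2\log(CWR_k)+C$, and so
$$R_k\le CW,\qquad M_k^2\le CW^2(k+1).\tag{10}$$

On the set of indices with $j\le L_i<j+1$, the number $i+1$ varies by a factor of at most $e$. By (7) and (10), the sum of $\alpha_i^2$ over this set is at most $CW$. Therefore
$$\sum_{i=0}^N\alpha_i^2/L_i^2\le CW.\tag{11}$$

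*Step 4: the last factors.* Put $A_t=H_N-H_{N-t}$, which is nondecreasing in $t$. Fix $1\le t\le N/2$. By (10), $A_t\le CW$.

Write $p_N=p\zeta$, with $p=p_{N-t}$ and $\zeta=\mu_{N-t+1}m\cdots\mu_Nm$. Applying (10) to the reversed and inverted sequence gives $\int|c|^2d\zeta\le CW^2t$. Convexity of $d^2$ and (7) then give
$$J:=\int d(p[c],p_N)^2\,\zeta(dc)\le CW^2t\,\alpha_{N-t}^2\le CW^2t\,(A_{t+1}-A_t).\tag{12}$$

We now bound $A_t$ in terms of $J$. Let $x\sim p$ and $c\sim\zeta$ be independent, and put $Z=p(x)/p_N(xc)$. Then $A_t=\mathbb E\log Z$. This is the Kullback–Leibler divergence of the law of $(c,xc)$ from the product of its marginals, and $J$ is the squared Hellinger distance between the same two laws.

Let $v=(N+1)^{D/2}$ and $\lambda\ge1$. By (9) and Markov's inequality, $\mathbb P(vp(x)>\lambda)\le C/\lambda$. Splitting according to whether $|xc|>r\sqrt{N+1}$, and using (10), gives
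$$\mathbb P\big(vp_N(xc)<1/\lambda\big)\le CW^2r^{-2}+Cr^D/\lambda\qquad(r\ge1).$$
Taking $r=\lambda^{1/(D+2)}$ shows that $\mathbb P(Z>\lambda^2)\le CW^2\lambda^{-2/(D+2)}$. Hence $\mathbb E(\log_+Z)^5\le CW^2$.

Let $T\ge1$. The function $z\log z-z+1$ is at most $CT(\sqrt z-1)^2$ for $0\le z\le e^T$, and at most $z\log z$ beyond. Integrating against the product of the marginals and using (12) gives
$$A_t\le CTJ+\mathbb E[\log Z;\log Z>T]\le CW^2\big(Tt(A_{t+1}-A_t)+T^{-4}\big).$$
The final bound also holds for $0<T<1$, since $A_t\le CW$. Optimizing over $T$ yields
$$A_t^{5/4}\le CW^{5/2}\,t\,(A_{t+1}-A_t).$$
Summing over $\tau\le t<2\tau$, where $2\tau\le N/2$, gives
$$A_\tau^{5/4}\le CW^{5/2}(A_{2\tau}-A_\tau).$$
Apply (5) with $q=4$ along decreasing powers of two, starting from the largest one not exceeding $N/2$. By monotonicity,
$$A_t\le CW^{10}L_t^{-4}\qquad(1\le t\le N/2).\tag{13}$$

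*Step 5: summation.* If $i<N/2+1$, then $\omega_i\le C/L_i^2$, and (11) applies. The other indices are $i=N-t$ with $t+1\le N/2$, and for them $\omega_i\le L_t^2$.

By (7), $\sum_{t\le\tau}\alpha_{N-t}^2\le CA_{\tau+1}$. Also $L_{\tau+1}\ge L_\tau/2$. So by (13), the indices with $j\le L_t<j+1$ contribute at most $CW^{10}(j+1)^2j^{-4}$. This is summable over $j\ge1$. ∎

## Appendix C: Proof of Lemma 3

Condition on the coins. The two products coincide if $N=0$, so let $N\ge1$. Define $p_i$ and $\alpha_i$ from the $\mu_i$ as in Appendix B. Put
$$q_N=m,\qquad q_{k-1}=m\hat\mu_kq_k,\qquad\beta_k=\sup_g\frac{d([g]q_k,q_k)}{|g|}.$$
The difference of the two products is
$$p_N-q_0=\sum_{k=1}^Np_{k-1}(\mu_k-\hat\mu_k)q_k .$$

For a measurable $\varphi$ with $|\varphi|\le1$, set $F(c)=\int\varphi\,d(p_{k-1}[c]q_k)$. Its second difference at $(a,b)$ is the integral of $\varphi$ against
$$(p_{k-1}[a]-p_{k-1})\,([b]q_k-q_k),$$
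so it is at most $4\alpha_{k-1}\beta_k|a||b|$ in absolute value. Lemma 4 gives
$$\|p_N-q_0\|\le C\delta\sum_{k=1}^N\ell_k^7\,\alpha_{k-1}\beta_k.\tag{14}$$

Let $W$ now be the larger of its values for the two sequences. Apply Lemma 5 to $(\mu_i)$, and to the reversed and inverted sequence $(\hat\mu_i)$. Since $\omega_{N-k}=1/\omega_k$,
$$\sum_i\omega_i\alpha_i^2\le CW^{10},\qquad\sum_k\beta_k^2/\omega_k\le CW^{10}.$$
The weights satisfy $\omega_k/\omega_i\le(1+|k-i|)^4$. By Cauchy–Schwarz, $\sum_i\alpha_i\beta_{i+j}\le C(1+j)^2W^{10}$ for each $j\ge1$. Hence
$$\sum_{i<k}(k-i)^{-4}\alpha_i\beta_k\le CW^{10}.\tag{15}$$

It remains to average the factors $\ell_k^7$. For a coin index $a$, let $\alpha(a)=\alpha_i$ and $\beta(a)=\beta_i$ if $a=t_i$, and let both be zero if coin $a$ fails. Then $\alpha(a)$ depends only on the coins up to $a$, and $\beta(b)$ only on the coins from $b$ onward. For $a<b$, their product is independent of the coins strictly between $a$ and $b$. Therefore
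$$\mathbb E\sum_k\ell_k^7\alpha_{k-1}\beta_k=\sum_{a<b}(b-a)^7(1-\eta)^{b-a-1}\,\mathbb E[\alpha(a)\beta(b)]\le C\,\mathbb E\sum_{i<k}(t_k-t_i)^{-4}\alpha_i\beta_k .$$
As $t_k-t_i\ge k-i$, (15) bounds this by $C\,\mathbb E[W^{10};N\ge1]$.

Finally, extend the coin sequence indefinitely to the right. Its gaps are then independent geometric variables. By Doob's maximal inequality for reverse martingales, $\sup_tt^{-1}\sum_{i\le t}\ell_i^6$ has finite moments of all orders. The same holds when the coins are read from the other end. By the first bound in (3), $\mathbb E[W^{10};N\ge1]\le C$ uniformly in the number of coins. With (14), this proves the lemma. ∎
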